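# Unbiased estimation under a deadline for the Cox–Ingersoll–Ross model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential maximum likelihood estimator of a drift parameter of the Cox–Ingersoll–Ross process is unbiased, but its duration is unbounded, and truncation destroys the unbiasedness. We ask whether the drift $a-bX$ can be estimated without bias by a deadline $T$, and at what price. For one unknown parameter we give an explicit unbiased truncated procedure with guaranteed variance. For two unknown parameters we construct, for every $T>0$, an estimator that is unbiased for all $a>0$ and $b\in\mathbb R$. In the ergodic case with the strict Feller condition, its covariance exceeds the Cramér–Rao bound by $O(T^{-2})$ as $T\to\infty$, and this order is optimal. As $T\to0$, the least variance of an unbiased estimator of $a$ or of $b$ is $\exp\{(2x/\sigma+o(1))/T\}$, where $x$ is the initial state and $\sigma$ the diffusion coefficient. The only linear functionals that escape this exponential price are the multiples of $a-bx$.

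## 1 Introduction

### 1.1 Motivations

We observe a trajectory of the Cox–Ingersoll–Ross (CIR) process
$$
dX_t=(a-bX_t)\,dt+\sqrt{\sigma X_t}\,dW_t,\qquad X_0=x>0, \tag{1.1}
$$
where $a>0$, $b\in\mathbb R$, $W$ is a standard Brownian motion and $\sigma>0$ is known. We write $(\mathcal F_t)$ for the filtration of $X$, and
$$
U_t=\int_0^tX_s^{-1}ds,\qquad V_t=\int_0^tX_s\,ds .
$$

If only one drift parameter is unknown, one can stop when $U_t$ or $V_t$ reaches a level $H$. The maximum likelihood estimator at that time is unbiased and has variance $\sigma/H$. This goes back to Novikov (1972). For the model (1.1), see Ben Alaya, Ngô and Pergamenchtchikov (2025a) and Novikov, Shiryaev and Kordzakhia (2024).

The stopping time is unbounded. Ben Alaya, Ngô and Pergamenchtchikov (2025b) therefore impose a deadline $T$ and report zero if the level has not been reached by then. They obtain non-asymptotic risk bounds and first-order optimality for $a$, for $b$ and for the pair. Their truncation gives up unbiasedness. Their estimator of the pair is a randomly weighted average, which is not claimed to be unbiased even before truncation.

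This raises the question studied here: *can the drift be estimated without bias when the observations must end by time $T$, and what does this cost?*

For a fixed duration, the bias of mean-reversion estimators has been expanded and approximately corrected (Tang and Chen 2009), and computed exactly (Novikov, Shiryaev and Kordzakhia 2024; Han and Kordzakhia 2025). Poberezhets and Ralchenko (2026) show that moment estimators of $(a,b)$ have all moments for every $T$, with bias $o(T^{-1/2})$. For autoregressions, Andrews (1993) obtains exact median-unbiasedness. We know of no earlier exactly mean-unbiased estimator of the pair $(a,b)$ with bounded duration.

### 1.2 Main contributions

For one unknown parameter, we modify the sequential plan so that it meets the deadline, stays unbiased and has variance at most $\sigma/H$, for every $H$ up to an explicit level $H_T$ (Theorem 2.2). The variance is $O(1/T)$ for both small and large $T$.

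Our main results concern the pair. A single estimator has the following three properties.

1. It is unbiased and has all moments for every $T>0$, $a>0$ and $b\in\mathbb R$. Neither ergodicity, nor the Feller condition, nor a known compact parameter set is needed (Theorem 3.3).
2. As $T\to0$, its variance is $\exp\{(2x/\sigma+o(1))/T\}$, and no unbiased estimator has a smaller exponent. This holds for every linear functional of $(a,b)$ except the multiples of $a-bx$, whose variance is polynomial in $1/T$ (Theorem 3.4).
3. As $T\to\infty$, for $a>\sigma/2$ and $b>0$, it attains the Cramér–Rao bound up to a term of the optimal order $T^{-2}$ (Theorem 3.5).

Several ideas are borrowed. The scalar construction uses the verification argument of optimal liquidation (Ankirchner, Jeanblanc and Kruse 2014). Adaptive weights with a prescribed total also appear in Hadad et al. (2021). Lemma 3.1 is a form of the arbitrage in Bessel processes of Delbaen and Schachermayer (1995). Ferebee (1983) obtained an unbiased drift estimator from the sufficient statistic of a stopped Wiener process. Portnoy (1977) showed that conditioning an unbiased estimator on the sufficient statistic gives asymptotic efficiency in regular exponential families of independent observations. Theorem 4.3 is a quantitative analogue for the curved family (1.1).

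### 1.3 Organisation of the paper

Section 2 treats the scalar problems and Section 3 the two-dimensional one. Section 4 proves the conditional expansion needed for long deadlines, and Section 5 concludes. Appendix A collects known facts and a smoothness lemma. The constants $C$ and $N$ may change from line to line. They may depend on $x$, $\sigma$, the compact parameter set and the order of the moment considered, but never on $T$.

## 2 Scalar truncated procedures without bias

### 2.1 Guaranteed estimation

We treat two problems together. In each, an upper bound $\bar\theta$ for the parameter is given.

- **(B)** The value $a>0$ is known and $\theta=b\le\bar\theta$. Put $\gamma=\bar\theta$, $I_t=V_t$ and $Y_t=x+at-X_t$.
- **(A)** The value $b>0$ is known and $\theta=a\in[\sigma/2,\bar\theta]$. Put $\gamma=\bar\theta-\sigma/2$, $I_t=U_t$ and $Y_t=bt+\int_0^tX_s^{-1}dX_s$.

We assume $\gamma>0$. In both problems $Y=\theta I+M$, where $M$ is a continuous local martingale with $\langle M\rangle=\sigma I$. The classical plan stops at $\tau_H=\inf\{t:I_t\ge H\}$ and reports $Y_{\tau_H}/H$.

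We introduce a function $z(s,y)$ that measures the information one can count on from the state $y$ when the time left is $s$. In problem (B), set
$$
z(s,y)=y\,g(s)+a\int_0^sg(u)\,du,\qquad g(s)=\frac{s}{k+\gamma s},\qquad k=1+\frac{2\sigma}{a}.
$$
In problem (A), set
$$
z(s,y)=\psi(w),\qquad w=\ln\Big(1+\frac{\gamma(e^{bs}-1)}{by}\Big),\qquad \psi(w)=\int_0^w\frac{(1+u)\,du}{4\sigma+\gamma(1+u)} .
$$
Put $Z_t=z(T-t,X_t)$ and $H_T=z(T,x)$. The process $Z$ is continuous, positive on $[0,T)$ and zero at $T$.

**Lemma 2.1.** *On $[0,T)$ we have $d(I_t+Z_t)=\mu_t\,dI_t-\beta_t\,dM_t$, where*
$$
0\le\beta_t\le1/\gamma,\qquad \mu_t\ge\sigma\beta_t^2/Z_t+(\bar\theta-\theta)\beta_t .
$$

*Proof.* Let $s=T-t$. In problem (B), Itô's formula gives $\beta=g$ and $\mu=1-g'-\theta g$. Since $g$ is concave and $g(0)=0$, we have $g'\le g/s$ and $Z\ge asg/2$. Also $1-\gamma g=kg/s$. Hence
$$
1-g'-\gamma g\ge\frac{2\sigma g}{as}\ge\frac{\sigma g^2}{Z}.
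$$

In problem (A), put $p=1-e^{-w}$. Then
$$
\partial_sw=bp+\gamma(1-p)/y,\qquad \partial_yw=-p/y,\qquad \partial_y^2w=p(2-p)/y^2 .
$$
Itô's formula gives $\beta=p\psi'$ and
$$
\mu=1+\psi'\Big(-\gamma+(\bar\theta-\theta)p+\frac\sigma2p(1-p)\Big)+\frac\sigma2p^2\psi''\ \ge\ 1-\gamma\psi'+(\bar\theta-\theta)\beta .
$$
The function $\psi'$ is positive and concave, so $\psi\ge w\psi'/2$. Since $p^2\le1\wedge w$,
$$
\frac{\sigma\beta^2}{\psi}\le\frac{2\sigma p^2\psi'}{w}\le\frac{4\sigma\psi'}{1+w}=1-\gamma\psi' .\qquad\square
$$

Fix $0<H\le H_T$ and let $\rho=\inf\{t<T:I_t+Z_t\le H\}$, with $\inf\emptyset=\infty$. If $\rho=\infty$, then $\tau_H\le T$, and we put $\tau=\tau_H$. If $\rho<\infty$, then $I_\rho+Z_\rho=H$, and we put $\tau=T$. The estimator is
$$
\hat\theta=\int_0^\tau h_t\,dY_t,\qquad 
h_t=\begin{cases}1/H,&t\le\rho,\\ q_t/Z_t,&t>\rho,\end{cases}
\qquad q_t=\frac{Z_\rho}{H}\exp\Big(-\int_\rho^t\frac{dI_u}{Z_u}\Big). \tag{2.1}
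$$
On $\{\rho=\infty\}$ this procedure coincides with the classical plan.

**Theorem 2.2.** *For all $T>0$, $0<H\le H_T$ and all admissible $\theta$, we have $\tau\le T$ and*
$$
\mathbf E_\theta\hat\theta=\theta,\qquad \mathbf E_\theta(\hat\theta-\theta)^2\le\frac\sigma H,\qquad 
\mathbf P_\theta(\rho<\infty)\le\exp\Big(-\frac{2\gamma(\bar\theta-\theta)}{\sigma}(H_T-H)\Big).
$$

*Proof.* On $[\rho,T)$ let $D_t=q_t^2/Z_t+\int_\rho^th_u^2\,dI_u$. Since $dq=-h\,dI$, Itô's formula gives
$$
dD=h^2\big(\sigma\beta^2/Z-\mu\big)\,dI+h^2\beta\,dM .
$$
By Lemma 2.1, $D$ is a non-negative local supermartingale. It has a finite limit at $T$, so $q_t^2\le D_tZ_t\to0$. Moreover, on $\{\rho<\infty\}$,
$$
\mathbf E_\theta\Big[\int_\rho^Th^2dI\,\Big|\,\mathcal F_\rho\Big]\le D_\rho=\frac{Z_\rho}{H^2}.
$$
Using $I_\rho+Z_\rho=H$ on this event and $I_\tau=H$ on its complement, we obtain
$$
\int_0^\tau h\,dI=1\quad\text{a.s.},\qquad \mathbf E_\theta\int_0^\tau h^2dI\le\frac1H .
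$$
Thus (2.1) is well defined and $\hat\theta-\theta=\int_0^\tau h\,dM$. This gives the first two claims.

For $\lambda=2\gamma(\bar\theta-\theta)/\sigma$, Lemma 2.1 gives $\lambda\sigma\beta^2/2\le\mu$. Hence $e^{-\lambda(I+Z)}$ is a supermartingale. Stopping it at $\rho$ proves the last claim. $\square$

### 2.2 Optimality properties

In the ergodic cases the Fisher information per unit of time is $\iota(\theta)=a/(\sigma\theta)$ in problem (B), with $\theta>0$. It is $\iota(\theta)=2b/(\sigma(2\theta-\sigma))$ in problem (A), with $\theta>\sigma/2$.

**Corollary 2.3.** *Let $H=H_T-\ln T$ and $T\to\infty$. Then*
$$
\sup_{\theta}\mathbf E_\theta(\hat\theta-\theta)^2\le\frac1{\iota(\bar\theta)T}+O\Big(\frac{\ln T}{T^2}\Big).
$$
*In the ergodic cases with $\theta<\bar\theta$, we also have $\mathbf E_\theta\tau/T\to\iota(\bar\theta)/\iota(\theta)$.*

*Proof.* Integrating $g$ and $\psi'$ gives $H_T=\sigma\iota(\bar\theta)T+O(\ln T)$, and the bound follows. By the ergodic theorem, $\tau_H/H\to1/(\sigma\iota(\theta))$ a.s. Finally, $|\tau-\tau_H\wedge T|\le T\mathbf 1_{\{\rho<\infty\}}$ and $\mathbf P_\theta(\rho<\infty)\to0$. $\square$

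**Remark 1.** The leading term and the limiting duration agree with those of the asymptotically minimax procedures of Ben Alaya, Ngô and Pergamenchtchikov (2025b). The remainders there are $O(T^{-3m/(2m+1)})$, $m\ge2$, for $b$, and $o(1/T)$ for $a$. As $T\to0$, the level $H_T$ is of exact order $T$, so the choice $H=H_T$ gives variance $O(1/T)$.

## 3 Two-dimensional estimation without bias

Now $\theta=(a,b)^\top\in\mathcal D=(0,\infty)\times\mathbb R$. An estimator that meets the deadline is an $\mathcal F_T$-measurable random variable.

Replacing $X$ by $X/\sigma$ changes $(x,a,b,\sigma)$ into $(x/\sigma,a/\sigma,b,1)$. We state the three theorems of this section for general $\sigma$. **All constructions, lemmas and proofs from here on take $\sigma=1$.**

Put $c=a-1/2$ and $J_t=(U_t,V_t)^\top$, and let $\zeta$ be the hitting time of zero. The reference law is $\mathbf P_*=\mathbf P_{(1/2,0)}$, under which $\zeta=\infty$ a.s. Before $\zeta$, the density of $\mathbf P_\theta$ with respect to $\mathbf P_*$ is (Appendix A.1)
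$$
L_t(\theta)=\exp\Big(c\ln\frac{X_t}{x}-b(X_t-x)+abt-\frac{c^2}2U_t-\frac{b^2}2V_t\Big). \tag{3.1}
$$
This formula makes sense for all $\theta\in\mathbb C^2$, and
$$
\frac{L_t(\theta+u)}{L_t(\theta)}=\exp\Big(u^\top M_t-\frac12u^\top G_tu\Big), \tag{3.2}
$$
where
$$
M_t=\begin{pmatrix}\ln(X_t/x)+bt-cU_t\\ x-X_t+at-bV_t\end{pmatrix},\qquad G_t=\begin{pmatrix}U_t&-t\\-t&V_t\end{pmatrix}.
$$
Under $\mathbf P_\theta$ and before $\zeta$, we have $dM=(X^{-1/2},-X^{1/2})^\top dW$ and $\langle M\rangle=G$.

### 3.1 Unbiased estimation

The coefficients of $t$ and $V_t$ in (3.1) are $ab$ and $-b^2/2$. Integration by parts in these two variables will estimate $ab$ and $b^2$ from an arbitrarily short piece of the path. To recover $b$ we need two statistics whose expectations $m_1,m_2$ satisfy $am_1-bm_2=1$, because then
$$
b=ab\,m_1-b^2m_2 .
$$

For $0<S\le1$ put $\pi_t=\exp(-2X_t/(S-t))$ and
$$
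A_1=e^{2X_0/S}\int_0^S\frac{2\pi_t}{S-t}\,dt,\qquad A_2=e^{2X_0/S}\int_0^S\frac{2X_t\pi_t}{S-t}\,dt .
$$
Let $\mathbf E_{\theta,y}$ be the expectation for the initial state $y$, and let $m_i(y)=\mathbf E_{\theta,y}A_i$.

**Lemma 3.1.** *For $\theta\in\mathcal D$ and $y>0$ we have $am_1(y)-bm_2(y)=1$. For $r\ge2$, uniformly in $S\le1$ and in $(\theta,y)$ in a compact set,*
$$
\mathbf E_{\theta,y}A_i^r\le Ce^{2(r-1)y/S},\qquad i=1,2 .
$$

*Proof.* Let $e_t=\int_0^te^{-bu}du$. The quantity $S-t+e_t$ lies between $Se^{-|b|S}$ and $Se^{|b|S}$. The Laplace transform (A.1) therefore gives
$$
\mathbf E_{\theta,y}\pi_t=\Big(\frac{S-t}{S-t+e_t}\Big)^{2a}\exp\Big(-\frac{2ye^{-bt}}{S-t+e_t}\Big)\le C\Big(\frac{S-t}S\Big)^{2a}e^{-2y/S}. \tag{3.3}
$$
Since $ue^{-u}\le e^{-u/2}$, the integrand in $A_2$ is at most $\pi_t^{1/2}$. Both $\pi_t^r$ and $\pi_t^{r/2}$ are at most $\pi_t$. Minkowski's inequality and (3.3) now give the moment bound.

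The function $\exp(-2y/(S-t))$ is annihilated by $\partial_t+\frac y2\partial_y^2$. Hence, for $t<S$,
$$
\mathbf E_{\theta,y}\pi_t=e^{-2y/S}-\mathbf E_{\theta,y}\int_0^t\frac{2\pi_u}{S-u}(a-bX_u)\,du .
$$
Let $t\uparrow S$ and use (3.3). $\square$

Next we change the clock. Put
$$
\mathbf t_s=\inf\{t:U_t\ge s\},\qquad B_s=\ln(X_{\mathbf t_s}/x),\qquad \xi_s=(B_s,\mathbf t_s,V_{\mathbf t_s}).
$$
Under $\mathbf P_*$ the process $B$ is a standard Brownian motion, and
$$
\xi_s=\Big(B_s,\ x\int_0^se^{B_u}du,\ x^2\int_0^se^{2B_u}du\Big). \tag{3.4}
$$
In the coordinates $(s,z,t,v)$, the generator of $(s,\xi_s)$ is
$$
\mathcal G=\partial_s+\tfrac12\partial_z^2+xe^z\partial_t+x^2e^{2z}\partial_v .
$$
It commutes with $K=\partial_z+t\partial_t+2v\partial_v$. By Lemma A.1, $\xi_s$ has a smooth density $p_s$ under $\mathbf P_*$.

Fix a smooth function $\chi_1$, supported in $(-1,1)^4$ and equal to one on $[-\frac12,\frac12]^4$. For $0<\varepsilon\le1$ put $\chi=\chi_1(\cdot/\varepsilon)$ and
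$$
\nu=\partial_z(p_s\,\partial_z\chi)-p_s\,\mathcal G\chi,\qquad 
w_0=\frac{K^*\nu}{p_s},\quad w_1=-\frac{\partial_t\nu}{p_s},\quad w_2=\frac{2\,\partial_v\nu}{p_s}.
$$
Here $K^*$ is the formal adjoint of $K$, and $w_i=0$ where $p_s=0$. Write $w_i(s)=w_i(s,\xi_s)$ if $\mathbf t_s<\zeta$, and $w_i(s)=0$ otherwise. These weights do not depend on $\theta$. They vanish unless $\mathbf t_s\le\varepsilon$ and $|B_s|\le\varepsilon$.

**Lemma 3.2.** *For every compact $\Theta\subset\mathcal D$ and $r\ge2$,*
$$
\sup_{\theta\in\Theta}\ \sup_{0<s\le\varepsilon}\mathbf E_\theta|w_i(s)|^r\le C\varepsilon^{-N}. \tag{3.5}
$$
*For every $\theta\in\mathcal D$,*
$$
\mathbf E_\theta\int_0^\varepsilon w_0(s)\,ds=c-bx,\qquad 
\mathbf E_\theta\int_0^\varepsilon\big(w_1(s)m_1(X_{\mathbf t_s})-w_2(s)m_2(X_{\mathbf t_s})\big)ds=b. \tag{3.6}
$$

*Proof.* We have $L_{\mathbf t_s}(\theta)=\ell(s,\xi_s)$, where
$$
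\ell(s,z,t,v)=\exp\big(cz-bx(e^z-1)+abt-c^2s/2-b^2v/2\big).
$$
This function is bounded on $[-1,1]^4$, uniformly on $\Theta$. So it suffices to prove (3.5) under $\mathbf P_*$. Each of $|w_i|$ and $|\nu|/p_s$ is at most
$$
C\varepsilon^{-3}\,\mathbf 1_{\{\varepsilon/2\le|(s,\xi)|_\infty\le\varepsilon\}}\sum_{|k|\le2}\frac{|\partial^kp_s|}{p_s}.
$$
By (3.4) and Markov's inequality, $\mathbf P_*(|(s,\xi_s)|_\infty\ge\varepsilon/2)\le C_q(\sqrt s/\varepsilon)^q$ for every $q$. Apply the Cauchy–Schwarz inequality and Lemma A.1, and choose $q$ to cancel the negative power of $s$. This proves (3.5), and also the absolute convergence of the integrals below.

Let $h$ be smooth with $\mathcal Gh=0$. Itô's formula for $(\chi h)(s,\xi_s)$ on $[0,\varepsilon]$, followed by integration by parts in $z$, gives
$$
h(0)=-\mathbf E_*\int_0^\varepsilon\big(h\,\mathcal G\chi+\partial_z\chi\,\partial_zh\big)(s,\xi_s)\,ds=\iint h\,\nu, \tag{3.7}
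$$
where $\iint$ is the Lebesgue integral over $(0,\varepsilon)\times\mathbb R^3$.

Direct differentiation shows that $\mathcal G\ell=0$, and hence $\mathcal GK\ell=0$. By (3.7),
$$
\mathbf E_\theta\int_0^\varepsilon w_0(s)\,ds=\iint\ell\,K^*\nu=\iint(K\ell)\,\nu=K\ell(0)=c-bx .
$$
The functions $m_i(xe^z)$ do not depend on $t$ or $v$. Integrating by parts in these two variables, we find that the second expectation in (3.6) equals
$$
-\iint\ell\,(m_1\partial_t\nu+2m_2\partial_v\nu)=\iint(ab\,m_1-b^2m_2)\,\ell\,\nu=b\iint\ell\,\nu=b .
$$
The last two steps use Lemma 3.1 and (3.7). $\square$

Given $T>0$, put $T_1=T\wedge1$, $\varepsilon=T_1^2/2$ and $S=T_1-\varepsilon$. Let $A_i(s)$ be the functional $A_i$ of the shifted path $(X_{\mathbf t_s+u})_{0\le u\le S}$. Define $\check\theta_T=(\check a,\check b)^\top$ by
$$
\check b=\int_0^\varepsilon\big(w_1(s)A_1(s)-w_2(s)A_2(s)\big)ds,\qquad 
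\check a=\frac12+\int_0^\varepsilon w_0(s)\,ds+x\check b .
$$
This estimator is $\mathcal F_{T_1}$-measurable. Our final estimator is
$$
\theta_T^*=(a_T^*,b_T^*)^\top=\begin{cases}\mathbf E_*[\check\theta_T\mid X_T,J_T],&T<\zeta,\\ \check\theta_T,&T\ge\zeta .\end{cases} \tag{3.8}
$$

**Theorem 3.3.** *For every $T>0$ and every $\theta\in\mathcal D$ we have $\mathbf E_\theta\theta_T^*=\theta$. For every compact $\Theta\subset\mathcal D$ and $r\ge2$,*
$$
\sup_{\theta\in\Theta}\mathbf E_\theta|\theta_T^*-\theta|^r\le CT_1^{-N}\exp\frac{2(r-1)x}{\sigma T_1}, \tag{3.9}
$$
$$
\sup_{\theta\in\Theta}\mathbf E_\theta\big|a_T^*-xb_T^*-(a-bx)\big|^r\le CT_1^{-N}. \tag{3.10}
$$

*Proof.* Where $w_i(s)\ne0$, we have $X_{\mathbf t_s}/S\le xe^\varepsilon/S\le x/T_1+C$. The strong Markov property at $\mathbf t_s$, Lemma 3.1 and (3.5) give
$$
\mathbf E_\theta|w_i(s)A_i(s)|^r\le C\varepsilon^{-N}e^{2(r-1)x/T_1}.
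$$
So $\check\theta_T$ satisfies (3.9). It satisfies (3.10) by (3.5). The strong Markov property also lets us replace $A_i(s)$ by $m_i(X_{\mathbf t_s})$ in $\mathbf E_\theta\check b$. Then (3.6) shows that $\check\theta_T$ is unbiased.

On $\{T<\zeta\}$, the density $L_T(\theta)$ is a function of $(X_T,J_T)$. Thus, for every $\theta$, the first line of (3.8) is also the conditional expectation under $\mathbf P_\theta(\,\cdot\mid T<\zeta)$. Passing from $\check\theta_T$ to $\theta_T^*$ therefore preserves the mean and, by Jensen's inequality, both bounds. $\square$

### 3.2 Optimality properties for short deadlines

For $\lambda\in\mathbb R^2$ and $r\ge2$, define
$$
\mathcal R_{T,r}(\lambda,\Theta)=\inf_f\ \sup_{\theta\in\Theta}\mathbf E_\theta|f-\lambda^\top\theta|^r .
$$
The infimum is over all $\mathcal F_T$-measurable $f$ such that $\mathbf E_\theta f=\lambda^\top\theta$ for $\theta\in\Theta$.

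**Theorem 3.4.** *Let $\Theta\subset\mathcal D$ be compact with non-empty interior. If $x\lambda_1+\lambda_2\ne0$, then*
$$
\lim_{T\to0}\,T\ln\mathcal R_{T,r}(\lambda,\Theta)=\frac{2(r-1)x}{\sigma},
$$
*and $\lambda^\top\theta_T^*$ attains this limit. If $x\lambda_1+\lambda_2=0$, that is, if $\lambda^\top\theta$ is a multiple of $a-bx$, then $\mathcal R_{T,r}(\lambda,\Theta)=O(T^{-N})$ for some $N$.*

*Proof.* The upper bounds are (3.9) and (3.10). For the lower bound, let $f$ be unbiased on $\Theta$, and suppose that
$$
R=T^{-1/2}+\sup_{\theta\in\Theta}(\mathbf E_\theta|f|^r)^{1/r}
$$
is finite. Fix a closed square $\Delta\subset\Theta$ with centre $\theta_0$. No constant below depends on $f$.

*Step 1: removing the paths that approach zero.* Fix $0<\rho<\sqrt x$ and put
$$
E=\Big\{\sup_{t\le T}|\sqrt{X_t}-\sqrt x|<\rho\Big\}.
$$
Until it leaves this band, $\sqrt X$ has bounded drift and martingale part $W/2$. For small $T$, uniformly on $\Theta$,
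$$
\mathbf P_\theta(E^c)\le\mathbf P\Big(\sup_{t\le T}|W_t|\ge2\rho-CT\Big)\le Ce^{-2\rho^2/T}.
$$
On $E$ the variables $\ln X_T$, $U_T$ and $V_T$ are bounded. Hence
$$
g(\theta)=\mathbf E_{\theta_0}\Big[f\,\mathbf 1_E\,\frac{L_T(\theta)}{L_T(\theta_0)}\Big]-\lambda^\top\theta
$$
is an entire function on $\mathbb C^2$. For $\theta\in\Delta$, unbiasedness gives $g(\theta)=-\mathbf E_\theta f\mathbf 1_{E^c}$. By Hölder's inequality,
$$
\sup_\Delta|g|\le CRe^{-\alpha/T},\qquad \alpha=2\rho^2(1-1/r). \tag{3.11}
$$
Stopped at the exit from the band, the martingale $M$ has bracket of norm at most $CT$. By (3.2), the $L^2(\mathbf P_{\theta_0})$ norm of $\mathbf 1_EL_T(\theta_0+u)/L_T(\theta_0)$ is therefore at most $e^{CT|u|^2}$ for $u\in\mathbb C^2$. It follows that
$$
|g(\theta_0+u)|\le CR\qquad\text{for }|u|\le T^{-1/2}. \tag{3.12}
$$

*Step 2: a linear relation between likelihoods.* For an entire function $\Phi$ put
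$$
\mathcal L\Phi=x\big(\Phi(1,0)-\Phi(0,0)\big)+\partial_b\Phi(0,0).
$$
From (3.1),
$$
L_T(1,0)=\frac{X_T}{x}L_T(0,0),\qquad \partial_bL_T(0,0)=-(X_T-x)L_T(0,0).
$$
So $\mathcal LL_T=0$ on every path in $E$, and consequently $\mathcal Lg=-(x\lambda_1+\lambda_2)$.

Let $\mathbb B\subset\mathbb C^2$ be a fixed open ball centred at $\theta_0$ that contains $\Delta$, $(0,0)$ and $(1,0)$. By Cauchy's inequality,
$$
|x\lambda_1+\lambda_2|\le C\sup_{\mathbb B}|g|. \tag{3.13}
$$

*Step 3: extrapolation from $\Delta$ to $\mathbb B$.* Fix $\eta>0$. Let $g_n$ be the Taylor polynomial of $g$ at $\theta_0$ of degree $n=\lceil\eta/T\rceil$. By (3.12) and Cauchy's inequalities on the complex lines through $\theta_0$, for small $T$,
$$
\sup_{\mathbb B}|g-g_n|\le CR\,(C\sqrt T)^n\le CRe^{-\alpha/T}.
$$
By Bernstein's inequality, a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^n$ at $z\in\mathbb C$. Applying this in each variable gives $\sup_{\mathbb B}|g_n|\le C_1^n\sup_\Delta|g_n|$, where $C_1$ depends only on $\Delta$ and $\mathbb B$. Together with (3.11) and (3.13), this yields
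$$
|x\lambda_1+\lambda_2|\le C\,C_1^n\,R\,e^{-\alpha/T}.
$$
Thus $\liminf_{T\to0}T\ln\inf_fR\ge\alpha-\eta\ln C_1$. Let $\eta\downarrow0$ and $\rho\uparrow\sqrt x$. Since $\inf_fR\le T^{-1/2}+C+\mathcal R_{T,r}^{1/r}$, the theorem follows. $\square$

**Remark 2.** The exponent $2x/\sigma$ is the small-time large deviation cost of travelling from $x$ to zero. The proof shows that the rare paths which come close to zero cannot be negligible in the mean of an unbiased estimator. The first identity in Step 2 is the classical $h$-transform between squared Bessel processes of dimensions $0$ and $4$. Neither parameter value needs to belong to $\Theta$.

**Remark 3.** The exponential price requires both two unknown parameters (see Remark 1) and a hard deadline. Suppose that only $\mathbf E_\theta\tau\le T\le1$ is required, as in the comparison class of Ben Alaya, Ngô and Pergamenchtchikov (2025b). With probability $T$, observe $[0,1]$ and report $\theta_1^*/T$. Otherwise stop at once and report zero. This randomised procedure is unbiased and has variance $O(1/T)$.

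### 3.3 Optimality properties for long deadlines

Let $\mathcal D_0=(\sigma/2,\infty)\times(0,\infty)$. For $\theta\in\mathcal D_0$ the Fisher information matrix is $\mathcal I_T=\mathbf E_\theta G_T/\sigma$. Put
$$
F=\begin{pmatrix}2b/(2a-\sigma)&-1\\-1&a/b\end{pmatrix},
$$
which is positive definite.

**Theorem 3.5.** *Let $\Theta\subset\mathcal D_0$ be compact. As $T\to\infty$, uniformly on $\Theta$,*
$$
\operatorname{Cov}_\theta\theta_T^*=\mathcal I_T^{-1}+O(T^{-2})=\frac\sigma TF^{-1}+O(T^{-2}).
$$
*Conversely, there is $c_0>0$ such that, for large $T$ and all $\theta\in\Theta$, every $\mathcal F_T$-measurable estimator $\hat\theta$ that is unbiased near $\theta$ satisfies*
$$
\mathbf E_\theta|\hat\theta-\theta|^2\ge\operatorname{tr}\mathcal I_T^{-1}+c_0T^{-2}.
$$

*Proof.* By (4.3) and Lemma 4.1 below, $\mathcal I_T=TF+O(1)$.

Let $\hat\theta$ be unbiased near $\theta$ and square integrable at $\theta$. Let $M^{(2)}$ be the second coordinate of $M$, and put $\Xi=(M_T^{(2)})^2-V_T$. By Lemma 4.1, $|M_T|+|G_T|$ has a finite exponential moment. We may therefore differentiate the unbiasedness identity under the expectation, using (3.2). This gives
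$$
\mathbf E_\theta(\hat\theta-\theta)M_T^\top=\mathrm{Id},\qquad \mathbf E_\theta(\hat\theta-\theta)\,\Xi=0. \tag{3.14}
$$
So $e=\hat\theta-\theta-\mathcal I_T^{-1}M_T$ is the residual of the orthogonal projection of $\hat\theta-\theta$ on the coordinates of $M_T$, and
$$
\operatorname{Cov}_\theta\hat\theta=\mathcal I_T^{-1}+\mathbf E_\theta ee^\top .
$$

For $T\ge1$ we have $\theta_T^*=\mathbf E_\theta[\check\theta_1\mid X_T,J_T]$. For this estimator, Theorem 4.3 gives
$$
\|e\|_2\le\|\theta_T^*-\theta-F^{-1}M_T/T\|_2=O(1/T).
$$
This proves the first claim.

For the converse we use the argument of Bhattacharyya (1946). Since $\Xi=2\int_0^TM^{(2)}dM^{(2)}$, formula (4.3) and Lemma 4.1 give
$$
\mathbf E_\theta M_T^{(2)}\Xi=2\,\mathbf E_\theta M_T^{(2)}V_T=-2aT/b^2+O(\sqrt T),\qquad \|\Xi\|_2\le CT .
$$
By (3.14), $\mathbf E_\theta e\,\Xi=-\mathcal I_T^{-1}\mathbf E_\theta M_T\Xi$, and the norm of this vector stays bounded away from zero. Hence $\|e\|_2\ge1/(CT)$. $\square$

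## 4 Conditional expansions for the CIR model

In this section $\sigma=1$, and all estimates are uniform in $\theta$ in a compact set $\Theta\subset\mathcal D_0$. For $\kappa\in\mathbb C^2$ with $\operatorname{Re}\kappa_1<c^2/2$ and $\operatorname{Re}\kappa_2<b^2/2$, put
$$
\tilde c=\sqrt{c^2-2\kappa_1},\qquad \tilde b=\sqrt{b^2-2\kappa_2},\qquad \tilde a=\tilde c+\tfrac12,\qquad \tilde\theta=(\tilde a,\tilde b)^\top,
$$
$$
\Lambda(\kappa)=ab-\tilde a\tilde b,\qquad \phi(y)=y^{\tilde c-c}e^{-(\tilde b-b)y}.
$$
For real $\kappa$, formula (3.1) gives
$$
L_t(\theta)\,e^{\kappa^\top J_t}\phi(X_t)=e^{t\Lambda}\phi(x)\,L_t(\tilde\theta). \tag{4.1}
$$
At $\kappa=0$ we have
$$
\nabla\Lambda=\mathbf f:=\Big(\frac bc,\frac ab\Big)^\top,\qquad 
\frac{\partial\tilde\theta}{\partial\kappa}=D:=-\operatorname{diag}\Big(\frac1c,\frac1b\Big),\qquad 
\nabla^2\Lambda=\Sigma:=DFD. \tag{4.2}
$$
Put $Z_T=(J_T-T\mathbf f)/\sqrt T$ and $r_T=(\ln(X_T/x),\,x-X_T)^\top$. The definition of $M_T$ can then be written as
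$$
\sqrt T\,Z_T=D(M_T-r_T). \tag{4.3}
$$

**Lemma 4.1.** *For some $\epsilon>0$, $\ \sup_{T\ge1}\mathbf E_\theta\big(e^{\epsilon|r_T|}+e^{\epsilon|Z_T|}\big)\le C$.*

*Proof.* The bound for $r_T$ follows from (A.2). By (4.1) and (A.2), for small real $\kappa$,
$$
\mathbf E_\theta e^{\kappa^\top J_T}=e^{T\Lambda}\phi(x)\,\mathbf E_{\tilde\theta}\frac1{\phi(X_T)}\le Ce^{T\kappa^\top\mathbf f+CT|\kappa|^2}.
$$
Take $\kappa$ of order $T^{-1/2}$ along each coordinate axis, with both signs. $\square$

Define the kernel $k_t$ by $\mathbf E_{\theta,x'}[e^{\kappa^\top J_t};X_t\in dy]=k_t(x',y;\kappa)\,dy$. Formula (4.1) and the transition density (A.3) give
$$
k_t(x',y;\kappa)=e^{t\Lambda}\,\phi(x')\,Q(y)\,\Pi_t(x',y), \tag{4.4}
$$
where, with $\varrho=e^{-\tilde bt}$,
$$
Q(y)=\frac{(2\tilde b)^{2\tilde a}}{\Gamma(2\tilde a)}\,y^{c+\tilde c}e^{-(b+\tilde b)y},
$$
$$
\Pi_t=(1-\varrho)^{-2\tilde a}\exp\Big(-\frac{2\tilde b\varrho(x'+y)}{1-\varrho}\Big)\sum_{j\ge0}\frac1{j!\,(2\tilde a)_j}\Big(\frac{4\tilde b^2\varrho\,x'y}{(1-\varrho)^2}\Big)^j .
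$$
This holds first for real $\kappa$, and then for complex $\kappa$ by analytic continuation. It is a form of the Bessel bridge formula of Pitman and Yor (1982). At $\kappa=0$, $Q$ is the ergodic density $q$.

**Lemma 4.2.** *For every $\delta>0$ there is $\epsilon>0$ such that, for large $t$, $0<x'\le\sqrt t$ and $\kappa=i\omega$ with $\omega\in\mathbb R^2$,*
$$
|k_t-e^{t\Lambda}\phi(x')Q(y)|\le Ce^{-\epsilon t-by/2}\qquad\text{if }|\omega|\le\delta,
$$
$$
|k_t|\le Ce^{-\epsilon t-by/2}\,e^{-\sqrt{|\omega_1|}-\sqrt{|\omega_2|}}\qquad\text{if }|\omega|\ge\delta .
$$

*Proof.* Put $m=\operatorname{Re}\tilde c$ and $n=\operatorname{Re}\tilde b$. Then
$$
m\ge c\vee\sqrt{|\omega_1|},\quad n\ge b\vee\sqrt{|\omega_2|},\quad (\operatorname{Im}\tilde c)^2=m^2-c^2,\quad (\operatorname{Im}\tilde b)^2=n^2-b^2 .
$$
Consequently
$$
\operatorname{Re}(\tilde c\tilde b)\ge mn-\sqrt{(m^2-c^2)(n^2-b^2)}\ge cb\vee\frac{mb^2}{2n}. \tag{4.5}
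$$
In particular $\operatorname{Re}\Lambda\le-(n-b)/2\le0$.

We have $|\varrho|\le e^{-bt}$, $|(2\tilde a)_j|\ge j!$ and $\sum_ju^{2j}/(j!)^2\le e^{2u}$ for $u\ge0$. Applying these to the three factors of $\Pi_t$ gives
$$
|\Pi_t-1|\le\exp\big(Ce^{-bt/2}(m+n(x'+y))\big)-1. \tag{4.6}
$$
Also $|\phi(x')|\le t^{m/2}$. If $|\omega|\le\delta$, then $m$ and $n$ are bounded and $|Q(y)|\le C(1+y)^Ce^{-2by}$. The first claim follows.

Now let $|\omega|\ge\delta$. We claim that $\operatorname{Re}\Lambda\le-4\eta n$ for some $\eta>0$. For $n\ge2b$ we already have $\operatorname{Re}\Lambda\le-n/4$. For $n\le2b$ and large $m$, use (4.5). The remaining set of $\omega$ is compact, and $\operatorname{Re}\Lambda<0$ on it: either $n>b$, or $\omega_2=0$ and $\operatorname{Re}\Lambda=-b(m-c)<0$. This proves the claim.

Stirling's formula in the sector $|\arg|\le\pi/4$ gives $|\Gamma(2\tilde a)|\ge C^{-m}m^{2m}$. Moreover $|(2\tilde b)^{2\tilde a}|\le C^mn^{2m+1}$. For large $t$, (4.6) gives $|\Pi_t|\le e^{m+n+ny/2}$. Using $y^me^{-ny/2}\le(2m/n)^m$, we obtain
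$$
|k_t|\le e^{-4\eta nt}\Big(\frac{C\sqrt t\,n}{m}\Big)^m n\,e^n\,y^ce^{-by}.
$$
Finally, $(n/m)^me^{-\eta nt}\le(\eta t)^{-m}$. So for large $t$ the right side is at most $e^{-m-n-\eta bt}y^ce^{-by}$. $\square$

**Theorem 4.3.** *Let $\check\theta$ be $\mathcal F_1$-measurable and unbiased on $\mathcal D_0$, with locally bounded fourth moment. Then, as $T\to\infty$,*
$$
\Big\|\,\mathbf E_\theta[\check\theta\mid X_T,J_T]-\theta-\frac1TF^{-1}M_T\Big\|_{L^2(\mathbf P_\theta)}=O(1/T).
$$

*Proof.* Put $h=T^{-1/2}$, $t=T-1$ and $E_T=\{X_1\le\sqrt t\}$. By (A.2), $\mathbf P_\theta(E_T^c)$ tends to zero faster than every power of $h$.

*Step 1: Fourier transforms.* Let $\Upsilon$ stand for either $1$ or $\check\theta-\theta$. By the Markov property, the measure
$$
\mathbf E_\theta[\Upsilon\mathbf 1_{E_T};\,X_T\in dy,\ J_T\in dj]
$$
has the following Fourier transform in $j$:
$$
\mathbf E_\theta\big[\Upsilon\mathbf 1_{E_T}e^{i\omega^\top J_1}k_t(X_1,y;i\omega)\big]\,dy. \tag{4.7}
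$$
For small real $\kappa$, (4.1) gives
$$
\mathbf E_\theta\big[\Upsilon e^{\kappa^\top J_1}\phi(X_1)\big]=e^{\Lambda}\phi(x)\,\mathbf E_{\tilde\theta}\Upsilon .
$$
By unbiasedness, $\mathbf E_{\tilde\theta}\Upsilon$ equals $1$ or $\tilde\theta-\theta$, respectively. The left side is holomorphic near $\kappa=0$ by Lemma 4.1. The identity therefore extends to $\kappa=i\omega$, $|\omega|\le\delta$, for some small $\delta$.

By Lemma 4.2, the two transforms (4.7) thus equal $\Psi$ and $(\tilde\theta-\theta)\Psi$, where
$$
\Psi=e^{T\Lambda(i\omega)}\phi(x)Q(y)\,\mathbf 1_{\{|\omega|\le\delta\}},
$$
up to errors whose $L^1(d\omega)$ norms are $O(h^ke^{-by/2})$ for every $k$.

*Step 2: inversion.* Pass from $J_T$ to $Z_T$, and let $p(y,z)$ and $g(y,z)$ be the densities of the two measures. In the inversion formula put $\omega=hu$. The exponent becomes
$$
h^{-2}\big(\Lambda(ihu)-ihu^\top\mathbf f\big).
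$$
As a function of $h$ it is smooth and equals $-u^\top\Sigma u/2$ at $h=0$. If $\delta$ is small and $|hu|\le\delta$, its real part is at most $-|u|^2/C$, and its $k$-th derivative in $h$ is $O(|u|^{k+2})$. Differentiating $\phi(x)Q(y)$ in $\kappa$ multiplies it by polynomials in $y$ and $\ln y$.

Expand the integrand in $h$ by Taylor's formula and integrate in $u$. With $\varphi_\Sigma$ the density of $\mathcal N(0,\Sigma)$, this gives, uniformly in $z$,
$$
p=q(y)\varphi_\Sigma(z)\sum_{k=0}^6h^kP_k+O(h^7e^{-by/2}),\qquad 
g=q(y)\varphi_\Sigma(z)\sum_{k=1}^6h^k\tilde P_k+O(h^7e^{-by/2}).
$$
Here $P_k$ and $\tilde P_k$ are polynomials in $(z,y,\ln y)$ with bounded coefficients. By (4.2), $P_0=1$ and $\tilde P_1=D\Sigma^{-1}z$.

*Step 3: division.* Define recursively $R_k=\tilde P_k-\sum_{j=1}^{k-1}R_jP_{k-j}$, and put $R=\sum_{k=1}^6h^kR_k$. For some integer $d$,
$$
|g-Rp|\le Ch^7e^{-by/2}(1+|z|+y+|\ln y|)^d .
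$$
The integral of the right side over $y>0$, $|z|\le h^{-1/(d+2)}$ is $O(h^6)$.

Evaluate $R$ at $(Z_T,X_T)$ and let $\Omega_T=\{|Z_T|\le h^{-1/(d+2)}\}$. We have shown that
$$
\mathbf E_\theta\Big[\mathbf 1_{\Omega_T}\big|\mathbf E_\theta[(\check\theta-\theta-R)\mathbf 1_{E_T}\mid X_T,J_T]\big|\Big]=O(h^6).
$$
By Lemma 4.1, every $R_k$ has bounded moments of all orders, and $\mathbf P_\theta(\Omega_T^c)$ tends to zero faster than every power of $h$. Both indicators can therefore be removed. So
$$
e=\mathbf E_\theta[\check\theta\mid X_T,J_T]-\theta-R
$$
satisfies $\|e\|_1=O(h^6)$ and $\|e\|_4=O(1)$. By Hölder's inequality,
$$
\|e\|_2\le\|e\|_1^{1/3}\|e\|_4^{2/3}=O(h^2).
$$
Finally, $\|R-hR_1\|_2=O(h^2)$, while (4.2) and (4.3) give $hR_1=F^{-1}(M_T-r_T)/T$. Since $r_T$ is bounded in $L^2$, the theorem follows. $\square$

## 5 Conclusion

- A deadline is compatible with exact unbiasedness, for each drift parameter and for the pair.
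- For long deadlines and $\theta\in\mathcal D_0$, unbiased estimation of the pair costs a term of exact order $T^{-2}$ above the Cramér–Rao bound.
- For short deadlines, the variance is $O(1/T)$ when one parameter is unknown. When both are unknown it is $\exp\{(2x/\sigma+o(1))/T\}$, except for the multiples of the initial drift $a-bx$.
- The scalar procedure is explicit. The estimator (3.8) is defined through densities and a conditional expectation, uses the whole interval $[0,T]$, and need not take values in $\mathcal D$. We have not studied its computation, or the subexponential factor in Theorem 3.4.

## Appendix A

### A.1 Laws of the CIR process

We take $\sigma=1$. The facts below are classical; see Cox, Ingersoll and Ross (1985) and Revuz and Yor (1999, Chapter XI).

For any stopping time $\tau$, we have $\mathbf P_\theta=L_\tau(\theta)\,\mathbf P_*$ on $\mathcal F_\tau\cap\{\tau<\zeta\}$. To see this, apply Girsanov's theorem up to the minimum of $n$ and the exit time from $(1/n,n)$, and let $n\to\infty$. Under $\mathbf P_*$, the process $4X$ is a squared Bessel process of dimension two, and (3.4) is Lamperti's representation.

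With $e_t=\int_0^te^{-bu}du$, for $\lambda>-2/e_t$,
$$
\mathbf E_{\theta,y}e^{-\lambda X_t}=\Big(1+\frac{\lambda e_t}2\Big)^{-2a}\exp\Big(-\frac{\lambda ye^{-bt}}{1+\lambda e_t/2}\Big). \tag{A.1}
$$
Integrate (A.1) over $\lambda>0$, and evaluate it at a small negative $\lambda$. For compact $\Theta\subset\mathcal D_0$ and some $\epsilon>0$, this gives
$$
\sup_{t\ge1}\sup_{\theta\in\Theta}\mathbf E_\theta\big(X_t^{-1}+e^{\epsilon X_t}\big)<\infty. \tag{A.2}
$$
For $\theta\in\mathcal D_0$, the transition density from $x'$ to $y$ is
$$
\frac{b\,(y/x')^c}{\sinh(bt/2)}\,e^{abt+b(x'-y)-b(x'+y)\coth(bt/2)}\,I_{2c}\Big(\frac{2b\sqrt{x'y}}{\sinh(bt/2)}\Big), \tag{A.3}
$$
where $I_{2c}$ is the modified Bessel function.

### A.2 Smoothness in the logarithmic clock

We use the following result of Kusuoka and Stroock (1985, Corollary 3.25), combined with the integration by parts formula of Malliavin calculus (Nualart 2006, Proposition 2.1.4).

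Let $\eta$ solve $d\eta=K_0(\eta)\,ds+K(\eta)\circ dB$ from a fixed point. Suppose that the vector fields are smooth, with bounded derivatives of all positive orders. Suppose also that $K$ and the iterated brackets of $K_0$ and $K$ span the whole space at the starting point. Then $\eta_s$ has a smooth density. Moreover, for each multi-index $k$ there are random variables $\mathcal H_{k,s}$ such that
$$
\mathbf E\,\partial^k\psi(\eta_s)=\mathbf E\,\psi(\eta_s)\mathcal H_{k,s}\qquad\text{for all }\psi\in C_c^\infty,
$$
and $\|\mathcal H_{k,s}\|_r\le Cs^{-N}$ for $0<s\le1$, where $C$ and $N$ depend on $k$ and $r$.

**Lemma A.1.** *Under $\mathbf P_*$, the vector $\xi_s$ has a smooth density $p_s$. Its derivatives vanish almost everywhere on $\{p_s=0\}$, and for every multi-index $k$ and $r\ge2$,*
$$
\mathbf E_*\Big|\frac{\partial^kp_s}{p_s}(\xi_s)\Big|^r\le Cs^{-N},\qquad 0<s\le1 .
$$

*Proof.* Reversing the Brownian motion on $[0,s]$ in (3.4) shows that $\xi_s$ has the same law as
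$$
\eta_s=\Big(B_s,\ x\int_0^se^{B_s-B_u}du,\ x^2\int_0^se^{2(B_s-B_u)}du\Big).
$$
This process solves the equation above with the affine fields $K_0=x\partial_t+x^2\partial_v$ and $K=\partial_z+t\partial_t+2v\partial_v$. At the origin,
$$
K=\partial_z,\qquad [K_0,K]=x\partial_t+2x^2\partial_v,\qquad [[K_0,K],K]=x\partial_t+4x^2\partial_v,
$$
and these vectors span $\mathbb R^3$. The cited result gives
$$
\partial^kp_s=(-1)^{|k|}\,p_s\,\mathbf E[\mathcal H_{k,s}\mid\eta_s=\cdot\,]\quad\text{almost everywhere}.
$$
Jensen's inequality completes the proof. $\square$
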